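# Train Schedules in All Lattice Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-speed trains of length $\ell$ on the horizontal and vertical lines of the planar lattice can always be made collision-free by start delays smaller than $6\ell$. We ask what happens when tracks may also follow diagonals, knight's moves and, in general, all integer vectors of norm at most $H$.

The worst-case delay remains independent of the number of trains, but its size depends on the arithmetic of the speeds. At unit speed it lies between $\ell\,e^{\Omega(H/\sqrt{\log H})}$ and $\ell\,e^{O(H^2)}$. The lower bound holds with lattice endpoints once $\ell$ is large enough in terms of $H$. If each direction is instead given a suitable speed between $1$ and $1+1/H$, the delay drops to at most $\ell\,H^{O(\log\log H)}$.

We also show that any $k$ directions, at unit speed and in any dimension, need delay at most $k2^k\ell$. This is tight up to a factor $O(k)$, already in the plane.

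## 1 Introduction

De Carufel, Hill, Maheshwari, Roy and da Silveira [8] studied how long trains on crossing straight tracks must wait before departing if they are never to collide. Their problem grew out of a question of Mitchell and Arkin about the work of Ajay, Jana and Roy [1]. They considered *regular* networks, which have axis-parallel tracks, lattice endpoints, unit speed and a common integer train length $\ell$. They proved that the following delays always suffice:

- $6\ell-1$ in the plane;
- $d\ell-1$ in dimension $d$, when all trains move in positive directions;
- $5$ in dimension three, when $\ell=1$.

A lattice contains lines in many other directions, and at unit speed a train on such a line usually takes an irrational time to travel between lattice points. We ask whether constant delay survives when these lines are allowed, and whether the irrationality has a cost.

We know of no earlier bounds on this question. Dasler and Mount [7] and Scheffer [17] study the complexity of related problems in which vehicles may change speed. In space-time, a schedule resembles a packing of non-parallel cylinders [9, 13], but in those packings the directions are free to be chosen.

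### 1.1 New Results

For a finite set $V$ of velocity vectors, let $\Delta(V)$ be the worst-case delay of networks with velocities in $V$ and trains of length $1$ (Definition 2.2). For a positive integer $H$, let
$$E_H=\{u/|u| : u\in\mathbb Z^2,\ 0<|u|\le H\}.$$

**Theorem 1.1.** *As $H\to\infty$,*
$$\exp\Big(\big(\tfrac1{32}-o(1)\big)\frac{H}{\sqrt{\ln H}}\Big)\le\Delta(E_H)\le\exp\big(O(H^2)\big).$$
*On the other hand, each vector of $E_H$ can be multiplied by a factor in $[1,1+1/H]$ so that the resulting set $E_H'$ satisfies $\Delta(E'_H)\le H^{O(\log\log H)}$.*

The lower bound rests on the fact that the Galois conjugation $\sqrt p\mapsto-\sqrt p$ reverses a train whose velocity is $(a,b)/\sqrt p$.

We also prove that $\Delta(V)\le k2^k$ for any $k$ velocities of norm at least $1$, in any dimension (Theorem 3.1). In the other direction, $k$ planar lattice directions at unit speed can force any delay below $2^{k-1}$ (Theorem 4.2). Table 1 collects the bounds.

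## 2 Preliminaries

We use the model of [8], written in terms of velocities.

**Definition 2.1.** A *train line* has a departure point $p\in\mathbb R^d$, a velocity $v\ne0$, a train length $\ell$, and a *track*, which is a segment leaving $p$ in the direction of $v$. A *network* is a finite set of lines whose tracks do not overlap. Two tracks *cross* if they meet and are not parallel.

A line with delay $t\ge0$ occupies the point $p+sv$ of its track during the open interval $t+s+(0;\ell/|v|)$. A *schedule* assigns delays so that no two crossing lines occupy their crossing point simultaneously. Its *delay* is the largest delay it assigns.

**Definition 2.2.** Let $V\subset\mathbb R^d$ be a finite set of vectors of norm at least $1$. Then $\Delta(V)$ is the supremum, over all networks with velocities in $V$ and train length $1$, of the minimum delay of a schedule.

By scaling, the corresponding supremum for length $\ell$ is $\ell\Delta(V)$.

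For each unordered pair of non-parallel velocities $v,v'$, fix a vector $w$ with $\langle w,v\rangle=\langle w,v'\rangle=1$. When the velocities are $v_i$ and $v_j$, we write $w_{ij}=w_{ji}$.

A train with velocity $v$, departure point $p$ and delay $t$ reaches a point $q$ of its track at time $t+\langle w,q-p\rangle$. We call $t-\langle w,p\rangle$ its *phase* with respect to $v'$. Two trains of length $1$ and speed at least $1$ therefore avoid each other if
$$\big|(t-\langle w,p\rangle)-(t'-\langle w,p'\rangle)\big|\ge1. \tag{1}$$
If both speeds are $1$ and the tracks cross, then (1) is also necessary.

**Theorem 2.3.** *Let $V$ be a finite set of unit vectors in the plane, and let $D\ge0$.*

1. *If $\Delta(V)\le D$, then there is a function $t:V\times\mathbb R^2\to[0,D]$ satisfying (1) for all pairs $(v,p),(v',p')$ with $v,v'$ non-parallel.*
2. *Suppose $\Delta(V)>D$ and every vector of $V$ is parallel to an integer vector. Then, for every sufficiently large integer $\ell$, some network with velocities in $V$, endpoints in $\mathbb Z^2$ and train length $\ell$ needs delay greater than $D\ell$.*

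*Proof.* Call a finite subset of $V\times\mathbb R^2$ *infeasible* if no delays in $[0,D]$ satisfy (1) for all its non-parallel pairs. By compactness of the set of delay assignments, infeasibility survives small perturbations of the points.

Given an infeasible set, perturb it so that the lines $p+\mathbb Rv$ are distinct, and lay tracks from $p-Rv$ to $p+Rv$. For large $R$, all non-parallel tracks cross at interior points. Every phase has increased by $R$, so this network has no schedule with delay at most $D$.

Hence, if $\Delta(V)\le D$, no finite set is infeasible. Tychonoff's theorem then gives part 1.

If $\Delta(V)>D$, then an infeasible set exists, because (1) is sufficient for avoiding collisions. Build the network above. For large $\ell$, rounding its departure points to $\ell^{-1}\mathbb Z^2$ preserves infeasibility, the crossings and the distinctness of the lines. Extend each track until it ends in $\ell^{-1}\mathbb Z^2$, and scale by $\ell$. ∎

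## 3 Results

Our first schedule gives each pair of velocities a periodic signal that divides the phases between them. The periods double from one signal to the next, as in the protocol sequences of Massey and Mathys [14].

**Theorem 3.1.** *If $V\subset\mathbb R^d$ consists of $k$ vectors of norm at least $1$, then $\Delta(V)\le k2^k$.*

*Proof.* Write $V=\{v_0,\dots,v_{k-1}\}$. For $0\le c<k$, let
$$I_c=\{s\in\mathbb R:\lfloor s/(k2^c)\rfloor\text{ is even}\}.$$
For non-parallel $v_i,v_j$ with $i<j$, put $c=(i+j)\bmod k$, $G_{ij}=I_c$ and $G_{ji}=I_c+k2^c$. These two sets are disjoint. So (1) holds if each line, with velocity $v_i$ and departure point $p$, receives a delay $t$ such that
$$t+(0;1)\subseteq G_{ij}+\langle w_{ij},p\rangle$$
for every $v_j$ not parallel to $v_i$.

For fixed $i$, different values of $j$ give different values of $c$. It is thus enough to show that, for arbitrary reals $\theta_0,\dots,\theta_{k-1}$, the set $J_k$ contains an open unit interval, where
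$$J_r=\bigcap_{c<r}(I_c+\theta_c).$$

We claim that $J_r$ has period $k2^r$ and that, modulo this period, it consists of at most $r$ disjoint arcs of total length $k$. This is clear for $r=1$. Modulo $k2^{r+1}$, the set $I_r+\theta_r$ is a single interval whose length is one period of $J_r$. Intersecting $J_r$ with it preserves the total length and splits at most one arc. The claim follows by induction.

One arc of $J_k$ therefore has length at least $1$. By periodicity, we may take $t\in[0,k2^k)$. ∎

In particular, three-dimensional regular networks have $k\le6$ and need delay at most $384\ell$. The existence of such a bound for $\ell\ge2$ was left open in [8].

Rational velocities allow much smaller delays. The saving comes from squaring modulo a product of small primes, a device that Green and Ruzsa [11, Section 5] used to construct small arithmetic Kakeya sets.

**Theorem 3.2.** *Let $h\ge3$. Suppose that every vector of $V\subset\mathbb R^2$ has norm at least $1$ and has the form $(a,b)/c$, with integers $|a|,|b|\le h$ and $1\le c\le h$. Then $\Delta(V)\le h^{O(\log\log h)}$.*

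*Proof.* Write $v_i=(a_i,b_i)/c_i$ and $k=|V|\le9h^3$. Throughout the proof, $j$ ranges over the indices with $v_j$ not parallel to $v_i$.

For $p=(p_1,p_2)$, define $y_i(p)=a_ip_2-b_ip_1$. Define $x_i(p)=c_ip_1/a_i$ if $a_i\ne0$, and $x_i(p)=c_ip_2/b_i$ otherwise. Since $x_i(v_i)=1$ and $y_i(v_i)=0$,
$$\langle w_{ij},p\rangle=x_i(p)+\alpha_{ij}\,y_i(p),\qquad \alpha_{ij}=\frac{1-x_i(v_j)}{y_i(v_j)}.$$
When $a_i\ne0$ we have
$$\alpha_{ij}=\frac{a_ic_j-c_ia_j}{a_i(a_ib_j-b_ia_j)},$$
and the other case is symmetric. So $\alpha_{ij}$ is rational with denominator at most $h^4$, and $|\alpha_{ij}|+2\le h^4$.

Let $Q$ be the product of the first $m$ odd primes, where $m$ is chosen below. For $y\in\mathbb R$, put
$$n_{ij}(y)=\big\lfloor\lfloor y\rfloor^2-\alpha_{ij}y\big\rfloor\bmod Q,$$
and let $N_{ij}\subseteq\mathbb Z/Q\mathbb Z$ be the range of $n_{ij}$. We claim that
$$|N_{ij}|\le h^{12}(2/3)^mQ. \tag{2}$$

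Write $\alpha_{ij}=u/e$ with $1\le e\le h^4$, and let $z$ range over $\mathbb Z$. Modulo an odd prime $\pi\nmid e$, the polynomial $ez^2-uz$ takes $(\pi+1)/2\le2\pi/3$ values. At most $\log_2e$ primes divide $e$. The polynomial thus takes at most $e(2/3)^mQ$ values modulo $Q$, and at most $e^2(2/3)^mQ$ values modulo $eQ$.

It follows that $z^2-\alpha_{ij}z$ takes at most $h^8(2/3)^mQ$ values modulo $Q$. As $y$ varies in $[z,z+1)$, each of these values gives at most $|\alpha_{ij}|+2$ integer parts. This proves (2).

Put $r=2k\lceil\log_2Q\rceil$. Since $\log Q=O(m\log m)$, we can choose $m=O(\log h)$ so that
$$3kr\,h^{12}(2/3)^m\le\tfrac12.$$
Then $Q=h^{O(\log\log h)}$.

For each $i$, draw a list $R_i$ of $r$ uniformly random residues modulo $Q$, all draws being independent. Call a residue $\rho$ *good for $(i,y)$* if
$$n_{ij}(y)+\rho\notin N_{ji}+R_j+\{-1,0,1\}\quad\text{for all }j.$$
By (2), at least half of the residues are good, whatever the lists $R_j$ are. So $R_i$ contains no good residue with probability at most $2^{-r}$.

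Goodness depends on $y$ only through the vector $(n_{ij}(y))_j$, which has at most $Q^k$ possible values. Since $kQ^k2^{-r}<1$, we can fix the lists so that $R_i$ contains a good residue for every $(i,y)$.

Now take a line with velocity $v_i$ and departure point $p$. Let $y=y_i(p)$, choose a good $\rho\in R_i$, and assign the delay
$$t=\big(x_i(p)+\lfloor y\rfloor^2+\rho\big)\bmod Q\ \in[0,Q).$$
Modulo $Q$, the integer part of its phase with respect to $v_j$ is $n_{ij}(y)+\rho$. For a line with velocity $v_j$, the corresponding integer part lies in $N_{ji}+R_j$. The two integer parts differ by at least $2$, so (1) holds. ∎

## 4 Flows and Lower Bounds

In this section $V=\{v_1,\dots,v_k\}$ consists of $k\ge2$ pairwise non-parallel unit vectors $v_j=(\cos\theta_j,\sin\theta_j)$. We put $n=k-1$ and $D=\Delta(V)$. Two trains due at a crossing simultaneously show that $D\ge1$, and Theorem 3.1 gives $D\le k2^k$.

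Let $v_i^\perp=(-\sin\theta_i,\cos\theta_i)$. Then $w_{ij}=v_i+\beta_{ij}v_i^\perp$, where
$$\beta_{ij}=\tan\frac{\theta_j-\theta_i}{2}=\frac{\det(v_i,v_j)}{1+\langle v_i,v_j\rangle}. \tag{3}$$
For fixed $i$, the numbers $\beta_{ij}$ with $j\ne i$ are distinct and nonzero.

We first show that any bound on the delay forces a system of signals like those in Theorem 3.1, though not necessarily periodic ones. The passage to a flow follows the correspondence principle of Furstenberg, Katznelson and Weiss [10]. We write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$.

**Lemma 4.1.** *There are an index $i$, a continuous flow $(T^s)_{s\in\mathbb R}$ on a compact metric space $X$, an ergodic invariant probability measure $\mu$, and open sets $B_j\subseteq X$ for $j\ne i$, such that:*

1. *$\sum_j\mu(B_j)\le n/2$;*
2. *for all $x$ and $j$, the set $\{s:T^sx\in B_j\}$ is a union of open unit intervals;*
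3. *for all $x\in X$ and $y\in\mathbb R$,*
$$\big|\{s\in[0,D]:T^{s+\beta_{ij}y}x\in B_j\text{ for all }j\ne i\}\big|\ge1.$$

*Proof.* Let $X$ be the set of families $C=(C_{ij})_{i\ne j}$ of closed subsets of $\mathbb R$ with the following properties.

- (a) Points of $C_{ij}$ and points of $C_{ji}$ are at distance at least $1$.
- (b) For all $i$ and $y$, the set $\bigcap_{j\ne i}(C_{ij}-\beta_{ij}y)$ meets every closed interval of length $D$.

To see that $X$ is nonempty, take the function $t$ of Theorem 2.3. Let $C_{ij}$ be the closure of
$$\{t(v_i,p)-\langle w_{ij},p\rangle:p\in\mathbb R^2\}.$$
Property (a) follows from (1). For $p=-av_i-yv_i^\perp$, the number $a+t(v_i,p)$ lies in $[a,a+D]$ and in every $C_{ij}-\beta_{ij}y$. This gives (b).

Identify each closed set with its distance function, and use the topology of locally uniform convergence. These functions are $1$-Lipschitz and bounded by $D$. Their limits are again distance functions, and (a) and (b) pass to limits. So $X$ is compact.

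The flow $T^sC=(C_{ij}-s)_{i\ne j}$ is continuous, and hence has an ergodic invariant probability measure $\mu$. Put
$$B_{ij}=\{C:\operatorname{dist}(0,C_{ij})<1/2\}.$$
By (a), $\mu(B_{ij})+\mu(B_{ji})\le1$. Summing over all pairs shows that part 1 holds for some $i$, with $B_j=B_{ij}$. Part 2 is immediate.

For part 3, let $Z$ be the intersection in (b). It is enough to show that $Z+(-\frac12;\frac12)$ has measure at least $1$ in $[0,D]$. This is clear if $Z$ meets $[\frac12,D-\frac12]$. Otherwise $Z$ has consecutive points $z<\frac12$ and $z'>D-\frac12$, and $z'-z\le D$. The uncovered points of $[0,D]$ then lie in $[z+\frac12,z'-\frac12]$, which has measure at most $D-1$. ∎

### 4.1 The Worst Sets of Directions

When the angles lie on widely separated scales, the signals can be shifted almost independently. On average, each one then removes half of the remaining departure times.

**Theorem 4.2.** *Fix $k\ge2$, and let $V_M$ consist of the unit vectors in the directions $(M^j,1)$, $1\le j\le k$. Then $\liminf_{M\to\infty}\Delta(V_M)\ge2^{k-1}$.*

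*Proof.* Apply Lemma 4.1. List the indices $j\ne i$ by increasing angle, and call the corresponding sets and numbers $B_1,\dots,B_n$ and $\beta_1,\dots,\beta_n$. Put $\gamma_r=\beta_r-\beta_1$.

The angles are $\arctan M^{-j}$, and the function $\theta\mapsto\tan((\theta-\theta_i)/2)$ has derivative in $[\frac12,1]$ on $[0,\pi/4]$. So, for large $M$, there is a positive $\eta=O(1/M)$ with $0\le\gamma_l\le\eta\gamma_r$ whenever $l<r$.

For $x\in X$ and $y\in\mathbb R$, define
$$U_r=\{s:T^{s+\gamma_ry}x\in B_r\},\qquad A_r=[0,D]\cap U_1\cap\dots\cap U_r.$$
Part 3 of the lemma, applied at $T^{-\beta_1y}x$, gives $|A_n|\ge1$. Since $|A_0|=D$, the inequality of arithmetic and geometric means gives
$$\sum_{r=1}^n\frac{|A_r|}{|A_{r-1}|}\ge nD^{-1/n}. \tag{4}$$

Choose $x$ according to $\mu$ and, independently, $y$ uniformly in $[0,Y]$. The first term of (4) has expectation $\mu(B_1)$.

For $r\ge2$, put $R=\eta^{-1/2}$ and replace $y$ by $y+u/\gamma_r$, with $u$ uniform in $[0,R]$. This changes the expectation of the $r$-th term by $o(1)$ as $Y\to\infty$. It turns $U_r$ into $U_r-u$, and it translates each $U_l$ with $l<r$ by at most $\sqrt\eta$.

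By part 2 of the lemma, at most $D+4$ components of $U_l$ meet $[-1,D+1]$. Hence $A_{r-1}$ changes by a set of measure $O_k(\sqrt\eta)$. Its measure is at least $1$ both before and after the change, so the new value of the $r$-th term is
$$\frac{|A_{r-1}\cap(U_r-u)|}{|A_{r-1}|}+O_k(\sqrt\eta).$$
The average of this fraction over $u$ is at most $|U_r\cap[0,R+D]|/R$, which has expectation $(1+D/R)\mu(B_r)$.

Take expectations in (4) and let $Y\to\infty$. Part 1 of the lemma gives $D^{-1/n}\le\frac12+O_k(\sqrt\eta)$. Now let $M\to\infty$. ∎

### 4.2 Short Lattice Vectors

Theorem 4.2 needs very long integer vectors. Moreover, by Theorem 3.2, the lower bound of Theorem 1.1 cannot follow from the directions alone. Its proof must use the exact speeds.

**Definition 4.3.** Let $K\subset\mathbb R$ be the field generated by the coordinates of $v_1,\dots,v_k$. The set $V$ is *reversible* if, for every $\sigma\in\{-1,1\}^k$, some automorphism of $K$ sends each $v_j$ to $\sigma_jv_j$.

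An automorphism of $K$ need not be continuous, so it cannot be applied to a schedule directly. We first reduce to flows with an algebraic description.

A *nilflow* is a flow $x\mapsto\exp(s\xi)x$ on $G/\Gamma$, equipped with Haar probability measure. Here $G$ is a connected, simply connected nilpotent Lie group, $\Gamma$ is a cocompact lattice, and $\xi$ lies in the Lie algebra $\mathfrak g$. For ergodic flows the two connectedness assumptions lose nothing, since one can pass to the identity component and its universal cover. We use three known facts.

**(F1)** (Host and Kra [12], Ziegler [18]; in this form, Potts [16, Corollary 3.4 and (2.1)].) Consider an ergodic flow on a Lebesgue probability space, and distinct nonzero reals $\beta_1,\dots,\beta_n$. The flow has a factor $\mathcal Z$ that is an inverse limit of ergodic nilflows and has the following property. Replacing bounded functions $F_j$ by $\mathbb E(F_j\mid\mathcal Z)$ changes $\frac1R\int_0^R\prod_jF_j\circ T^{\beta_jy}\,dy$ by $o(1)$ in $L^2$ as $R\to\infty$.

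**(F2)** (Malcev; see [6, Chapter 5].) The $\mathbb Q$-span of $\log\Gamma$ is a rational structure on $\mathfrak g$. If $\mathfrak h$ is a rational subalgebra, then $\Gamma\cap\exp\mathfrak h$ is a cocompact lattice in $\exp\mathfrak h$, and it determines the induced rational structure on $\mathfrak h$.

**(F3)** (Auslander, Green and Hahn [2].) For a nilflow, ergodicity, unique ergodicity and minimality are equivalent. They hold exactly when $\varphi(\xi)\ne0$ for every nonzero rational linear functional $\varphi$ on $\mathfrak g$ that vanishes on $[\mathfrak g,\mathfrak g]$.

Step 3 of the next proof adapts Burkholder's method [5], in the heat-flow form that Nazarov and Volberg [15] used for the Beurling transform.

**Lemma 4.4.** *Let $\beta_1,\dots,\beta_n$ be distinct nonzero elements of a field $K\subset\mathbb R$. Suppose that for every $\sigma\in\{-1,1\}^n$ there is an automorphism $\tau$ of $K$ with*
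$$\tau(\beta_j)=\begin{cases}\beta_j,&\sigma_j=1,\\-1/\beta_j,&\sigma_j=-1.\end{cases}$$
*Put $\lambda=1/(8\sqrt n)$. Then, for every ergodic flow on a Lebesgue probability space $(X,\mu)$ and all measurable $F_j:X\to[0,1]$,*
$$\limsup_{R\to\infty}\frac1R\int_0^R\!\!\int_X\prod_{j=1}^nF_j(T^{\beta_jy}x)\,d\mu\,dy\ \le\ 3\exp\Big(-\lambda\sum_{j=1}^n\Big(1-\int F_j\,d\mu\Big)\Big). \tag{5}$$

*Proof.* Conditional expectation preserves the integral of $F_j$ and the bounds $0\le F_j\le1$. Both sides of (5) are continuous in each $F_j$ in the $L^1$ norm. By (F1), we may therefore assume that the flow is an ergodic nilflow on $X=G/\Gamma$ with generator $\xi$, and that each $F_j$ is smooth.

*Step 1: the limiting measure.* In $\mathfrak g^n$, consider the commuting elements
$$\Xi=(\xi,\dots,\xi),\qquad\Xi'=(\beta_1\xi,\dots,\beta_n\xi).$$
Let $\mathfrak h$ be the smallest rational subalgebra containing both. By (F2), the orbit $\Omega\subseteq X^n$ of the identity coset under $\exp\mathfrak h$ is a compact nilmanifold. Let $\nu$ be its Haar probability measure.

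Let $\varphi$ be a nonzero rational functional on $\mathfrak h$ that vanishes on $[\mathfrak h,\mathfrak h]$. Its kernel is a proper rational subalgebra, so $\varphi(\Xi)$ and $\varphi(\Xi')$ are not both zero. There are only countably many such $\varphi$. By (F3), there is thus a real $b$ for which the flow generated by $\Xi+b\Xi'$ is uniquely ergodic on $\Omega$.

Let $\nu_R$ be the distribution of $(T^{\beta_1y}x,\dots,T^{\beta_ny}x)$, where $x$ has law $\mu$ and $y$ is uniform in $[0,R]$. By minimality of $T$, the diagonal of $X^n$ is the closure of the $\Xi$-orbit of the identity coset. So the diagonal lies in $\Omega$, and $\nu_R$ is supported on $\Omega$.

Every weak limit of $\nu_R$ is invariant under the flows of $\Xi$ and $\Xi'$, and hence equals $\nu$. Consequently, all marginals of $\nu$ equal $\mu$, and the left side of (5) equals
$$\int_\Omega\prod_jF_j(x_j)\,d\nu.$$

*Step 2: conjugate flows preserve the same measure.* Fix $\sigma$ and its automorphism $\tau$. Let $W\subset\mathbb R$ be the $K$-span of the coordinates of $\xi$ in a rational basis of $\mathfrak g$. Choose a $K$-basis $e_1,\dots,e_m$ of $W$, and define
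$$L\Big(\sum_lc_le_l\Big)=\sum_l\tau(c_l)e_l\qquad(c_l\in K).$$
This is a $\mathbb Q$-linear bijection of $W$, and $L(cz)=\tau(c)L(z)$ for $c\in K$. We apply it to vectors coordinatewise. A vector with coordinates in $W$ satisfies a homogeneous rational linear equation if and only if its image under $L$ does.

This has two consequences. First, by (F3), the nilflow generated by $L\xi$ is ergodic on $X$. Second, $\mathfrak h$ is defined by rational linear equations, so it contains
$$L\Xi=(L\xi)_j\quad\text{and}\quad L\Xi'=(\tau(\beta_j)L\xi)_j.$$
Hence the formula
$$(a,y)\cdot(x_j)_j=\Big(\exp\big((a+\tau(\beta_j)y)L\xi\big)x_j\Big)_j \tag{6}$$
defines a smooth action of $\mathbb R^2$ on $\Omega$ that preserves $\nu$. The action depends on $\sigma$, but $\nu$ does not.

*Step 3: an inequality for each $\sigma$.* On $\Omega$, put $f_j=F_j(x_j)-\int F_j\,d\mu$, so that $|f_j|\le1$. For real $\beta$, put
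$$\omega(\beta)=\frac{1+\mathrm i\beta}{1-\mathrm i\beta}.$$
Then $|\omega(\beta)|=1$ and $\omega(-1/\beta)=-\omega(\beta)$, so $\omega(\tau(\beta_j))=\sigma_j\omega(\beta_j)$. Define real functions $S,N_1,N_2$ by
$$S=\lambda\sum_jf_j,\qquad N_1+\mathrm iN_2=\lambda\sum_j\sigma_j\omega(\beta_j)f_j.$$

Let $\nabla=(\partial_a,\partial_y)$ denote differentiation along the action (6). Since $\partial_yf_j=\tau(\beta_j)\partial_af_j$, we have
$$(\partial_a+\mathrm i\partial_y)S=(\partial_a-\mathrm i\partial_y)(N_1+\mathrm iN_2). \tag{7}$$

Let $P_r$ average a function along the action (6), with $a$ and $y$ independent centred Gaussians of variance $2r$. This operator commutes with $\nabla$, and $\frac d{dr}P_rg=(\partial_a^2+\partial_y^2)P_rg$ for smooth $g$. Because $\nu$ is invariant, integration by parts gives
$$\frac d{dr}\int e^{P_rg}\,d\nu=-\int e^{P_rg}\,|\nabla P_rg|^2\,d\nu.$$
Now define
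$$J(r)=\int\Big(\sum_{l=1}^2\sum_{\epsilon=\pm1}e^{P_r(S+8\epsilon N_l)}-9e^{P_rS}\Big)d\nu.$$
Then
$$-J'(r)=\int e^{P_rS}\Big(\sum_{l,\epsilon}e^{8\epsilon P_rN_l}\,|\nabla P_r(S+8\epsilon N_l)|^2-9|\nabla P_rS|^2\Big)d\nu.$$

By (7), $|\nabla P_rS|\le|\nabla P_rN_1|+|\nabla P_rN_2|$. At any given point, choose $l$ with $|\nabla P_rN_l|\ge\frac12|\nabla P_rS|$, and choose $\epsilon$ with $\epsilon P_rN_l\ge0$. The corresponding summand alone is at least $(4-1)^2|\nabla P_rS|^2$. So $J$ is non-increasing.

The flow generated by $L\xi$ is ergodic and $f_j$ has mean zero. By the spectral theorem, $P_rf_j\to0$ in $L^2$ as $r\to\infty$. All the functions involved are uniformly bounded, so $J(r)\to4-9$. Therefore
$$\int e^S\Big(\sum_{l,\epsilon}e^{8\epsilon N_l}-9\Big)d\nu=J(0)\ge-5. \tag{8}$$

*Step 4: averaging over $\sigma$.* Neither $\nu$ nor $S$ nor the functions $f_j$ depend on $\sigma$. For uniformly random $\sigma$, at every point of $\Omega$,
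$$\mathbb E_\sigma\,e^{8\epsilon N_l}\le(\cosh8\lambda)^n\le e^{32\lambda^2n}=\sqrt e.$$
Averaging (8) thus gives
$$\int e^S\,d\nu\le\frac5{9-4\sqrt e}<3.$$
Finally, $F\le e^{F-1}\le e^{\lambda(F-1)}$ for $F\in[0,1]$. So
$$\prod_jF_j(x_j)\le e^S\exp\Big(-\lambda\sum_j\Big(1-\int F_j\,d\mu\Big)\Big).$$
Integrating against $\nu$ proves (5). ∎

**Theorem 4.5.** *Every reversible set $V$ of $k\ge2$ pairwise non-parallel unit vectors in the plane satisfies*
$$\Delta(V)\ge\tfrac13\,e^{\sqrt{k-1}/16}.$$

*Proof.* Take the index $i$, the flow and the sets $B_j$ of Lemma 4.1. Integrating part 3 of that lemma over $x$ gives
$$\int_X\prod_{j\ne i}\mathbf 1_{B_j}(T^{\beta_{ij}y}x)\,d\mu\ge\frac1D\qquad\text{for every }y.$$

Consider an automorphism of $K$ that fixes $v_i$ and sends each other $v_j$ to $\sigma_jv_j$. By (3), it fixes $\beta_{ij}$ when $\sigma_j=1$. When $\sigma_j=-1$, it sends $\beta_{ij}$ to
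$$\frac{-\sin(\theta_j-\theta_i)}{1-\cos(\theta_j-\theta_i)}=-\frac1{\beta_{ij}}.$$
So Lemma 4.4 applies. Since $\sum_j\mu(B_j)\le n/2$, it yields $1/D\le3e^{-\lambda n/2}=3e^{-\sqrt n/16}$. ∎

*Proof of Theorem 1.1.* Write each prime $\pi\le H^2$ with $\pi\equiv1\pmod4$ as $a^2+b^2$, and take the vector $(a,b)/\sqrt\pi\in E_H$. These vectors are pairwise non-parallel, because the vectors $(a,b)$ are primitive and have different norms.

The square roots of $k$ distinct primes generate a field of degree $2^k$ [4], so their signs can be changed independently by automorphisms. Our vectors therefore form a reversible set. By the prime number theorem for arithmetic progressions, their number is $(1+o(1))H^2/(4\ln H)$. Since $\Delta$ is monotone under inclusion, Theorem 4.5 gives the lower bound.

Theorem 3.1 gives the upper bound, since $|E_H|=O(H^2)$.

To define $E'_H$, give each primitive integer vector $u$ with $|u|\le H$ the velocity
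$$\frac{Hu}{\lfloor H|u|\rfloor}.$$
Its norm lies in $[1,1+1/H]$, and Theorem 3.2 applies with $h=H^2$. ∎

The schedule for $E'_H$ still separates crossing trains by a full unit of time. Thus it makes no use of the fact that faster trains clear a crossing sooner.

| Directions | Speed | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| Integer vectors of norm at most $H$ | $1$ | $e^{\Omega(H/\sqrt{\log H})}$ | $e^{O(H^2)}$ | 4.5, 3.1 |
| The same | chosen in $[1,1+1/H]$ | $\Omega(H^2)$ | $H^{O(\log\log H)}$ | 3.2 |
| $(j^2-1,\,2j)$ for $1\le j\le k$ | $1$ | $k-1$ | $k^{O(\log\log k)}$ | 3.2 |
| Supremum over all sets of $k$ directions | $1$ | $2^{k-1}$ | $k2^k$ | 4.2, 3.1 |

**Table 1.** Bounds on $\Delta$. The first three rows are planar, and the last holds in every dimension $d\ge2$. The lower bounds in the two middle rows come from trains in pairwise non-parallel directions that are all due at one point at the same time.

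## 5 Open Problems

Our bounds on $\Delta(E_H)$ do not match. If Theorem 4.5 could be improved to $e^{\Omega(k)}$, it would follow that $\Delta(E_H)=\exp(H^{2-o(1)})$. We also do not know whether the bound of Theorem 3.2 can be made polynomial in $h$.

A factor $O(k)$ separates Theorems 3.1 and 4.2. A similar factor arises in covering a torus by cubes, where Barnes and Jaffe [3] recently removed it in a special case.

Finally, the networks behind Theorems 4.2 and 4.5 are obtained by compactness. The proofs do not say how many trains they contain, or how large $\ell$ must be before their endpoints can be placed on the lattice.

## References

1. J. Ajay, S. Jana and S. Roy. Collision-free routing problem with restricted L-path. *Discrete Applied Mathematics*, 2021.
2. L. Auslander, L. Green and F. Hahn. *Flows on Homogeneous Spaces*. Annals of Mathematics Studies 53, Princeton University Press, 1963.
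3. D. Barnes and S. Jaffe. Cubes in the torus. arXiv:2608.16883, 2026.
4. A. S. Besicovitch. On the linear independence of fractional powers of integers. *Journal of the London Mathematical Society* 15, 1940.
5. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 1984.
6. L. Corwin and F. P. Greenleaf. *Representations of Nilpotent Lie Groups and Their Applications, Part I*. Cambridge University Press, 1990.
7. P. Dasler and D. M. Mount. On the complexity of an unregulated traffic crossing. *Algorithms and Data Structures*, LNCS 9214, 2015.
8. J.-L. De Carufel, D. Hill, A. Maheshwari, S. Roy and L. F. S. X. da Silveira. Constant delay lattice train schedules. *Discrete Applied Mathematics*, 2023. arXiv:2107.04657.
9. O. Eliyahu. On non-parallel cylinder packings. arXiv:2310.06943, 2023.
10. H. Furstenberg, Y. Katznelson and B. Weiss. Ergodic theory and configurations in sets of positive density. In *Mathematics of Ramsey Theory*, Springer, 1990.
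11. B. Green and I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. *Periodica Mathematica Hungarica* 78, 2019. arXiv:1712.02108.
12. B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Annals of Mathematics* 161, 2005.
13. D. Ismailescu and P. Laskawiec. Dense packings with nonparallel cylinders. arXiv:1809.10721, 2018.
14. J. L. Massey and P. Mathys. The collision channel without feedback. *IEEE Transactions on Information Theory* 31, 1985.
15. F. Nazarov and A. Volberg. Heating of the Ahlfors–Beurling operator, and estimates of its norm. *St. Petersburg Mathematical Journal* 15, 2004.
16. A. Potts. Multiple ergodic averages for flows and an application. *Illinois Journal of Mathematics* 55, 2011. Numbering as in arXiv:0910.3687.
17. C. Scheffer. Scheduling three trains is NP-complete. *Canadian Conference on Computational Geometry*, 2020.
18. T. Ziegler. Nilfactors of $\mathbb R^m$-actions and configurations in sets of positive upper density in $\mathbb R^m$. *Journal d'Analyse Mathématique* 99, 2006.
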